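# Successive Rejects Favours Noisy Arms, by Exactly One Standard Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the variance of an arm affects its chance of surviving sequential elimination in fixed-budget best arm identification. We consider many arms, and budgets too short for the first rejections to be reliable. In this regime successive rejects favours noisy arms by a power of the number $K$ of arms, and we compute that power. The bias can make it fail even when half of the arms are optimal. We then rank arms by their mean minus $\gamma$ standard errors, and prove that the bias disappears if and only if $\gamma=1$. For $\gamma$ just above 1, we obtain an error bound that holds for arbitrary unknown variances and is optimal up to a factor $\log K$ in the budget. On Gaussian arms, the correction leaves the large-budget error exponent unchanged.

## 1 Introduction

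In fixed-budget best arm identification, a forecaster distributes $T$ pulls among $K$ arms and then recommends one of them. A standard method is successive rejects (SR) [1], which repeatedly discards the arm with the lowest empirical mean. Faella, Finzi and Sauro [8] added a test based on empirical standard errors, obtaining the variance-based rejects (VBR) algorithm. They measure hardness by a quantity $H_\sigma$ that increases with the variances, and they tune the width $\gamma$ of their confidence bounds experimentally.

This suggests a question. *Does a smaller variance really help a good arm to survive? If not, how many standard errors put quiet and noisy arms on an equal footing?*

The available analyses do not answer it. The bound in [8] exceeds one when $T\le KH_\sigma$. The exact error exponent of SR [15], and the nearly optimal schedule of Khair and Komiyama [11], concern the limit $T\to\infty$ with $K$ fixed. Other variance-aware guarantees [3, 13] concern different sampling rules. When many arms are optimal, short budgets can be handled by injecting new arms [6] or by subsampling [16], but those results do not describe plain elimination. For selection from one observation per arm, both the largest observation and its linear variance correction are known to perform badly in the worst case [2].

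Our main contribution is the exact polynomial order of the success probability when arms are rejected by their lower confidence bound, for every $\gamma$ (Theorem 1). The case $\gamma=0$ is SR. For instance, among $K$ arms with equal means, SR returns an arm having one third of the others' variance with probability $K^{-3/2+o(1)}$. A much noisier arm wins with probability close to $K^{-1/2}$. The exponent is independent of the variance ratio precisely when $\gamma=1$.

We then take $\gamma=1+1/\log K$ and allow arbitrary means and variances. With $m$ optimal arms, the error is at most $\exp(-\Omega(mT/(KH_\sigma\log K)))$, plus a term smaller than every power of $1/K$ (Theorem 2). By Theorem 1, neither SR nor the algorithm of [11] has such a guarantee. Finally, we show that VBR also fails on quiet optimal arms, and that our correction preserves the Gaussian error exponents of [11, 15].

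The proofs use the classical theory of Brownian motion above a square-root boundary [5, 14]. They also use a monotone coupling of the kind developed for particle systems with selection [7, 12].

## 2 Preliminaries

### Problem setup

Arm $i\in[K]$ yields independent copies of a random variable $X_i$ with mean $\mu_i$ and standard deviation $\sigma_i>0$, independently of the other arms. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. There are $m<K$ optimal arms. We write $succ$ for the event that one of them is returned, and $err$ for its complement. The hardness measure of [8] extends to this setting as

$$H_\sigma=\max_{i,k:\ \Delta_i=0<\Delta_k}\frac{\sigma_i^2+\sigma_k^2}{\Delta_k^2}.$$

Let $\hat\mu_{i,s}$ and $\hat\sigma^2_{i,s}$ be the sample mean and the unbiased sample variance of the first $s$ rewards of arm $i$. The confidence bounds are

$$LB_{i,s}[\gamma]=\hat\mu_{i,s}-\gamma\hat\sigma_{i,s}/\sqrt s,\qquad UB_{i,s}[\gamma]=\hat\mu_{i,s}+\gamma\hat\sigma_{i,s}/\sqrt s .$$

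Except in Proposition 3, we let $K\to\infty$, and the instance may vary with $K$. We assume that $\gamma$ is bounded and that, for fixed constants $a>0$ and $M_p$,

$$T\ge K^{1+a},\qquad \mathbb E|X_i-\mu_i|^p\le M_p\sigma_i^p\quad\text{for all } i \text{ and all } p\ge2. \tag{1}$$

The moment condition covers the model of [8], where $X_i$ is sub-Gaussian with parameter $\sigma_i$. An event is *negligible* if its probability is $O(K^{-A})$ for every $A$.

### Previous algorithms

We count steps backwards. At *step* $j=K,\dots,2$ there are $j$ surviving arms, each pulled $n_j$ times in total.

**SR: Successive rejects [1].** Here $n_j=\lceil NK/j\rceil$, where $N=(T-K)/(K\,\overline{\log}K)$ and $\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i$. Each step discards the lowest empirical mean.

**$H_1$-SR [11].** The rejection rule is the same, but $n_j=1+\lfloor NKj/(j-1)^2\rfloor$, with $N$ renormalized to respect the budget.

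Our results hold for both schedules. In both cases,

$$N\sim\frac{T}{K\log K},\qquad \frac{NK}{j}\le n_j=\Big(1+O\big(\tfrac1j+\tfrac1N\big)\Big)\frac{NK}{j}. \tag{2}$$

**VBR: Variance-based rejects [8].** We only need its first phase. After the first $n_K$ pulls per arm of SR, VBR discards every arm whose upper bound is below the largest lower bound. If a single arm would remain, it instead brings all arms to $\lfloor T/K\rfloor$ pulls and returns the best empirical mean.

### Square-root boundaries

For a Brownian motion $B$, the process $U(u)=e^{-u/2}B(e^u)$ is a stationary Ornstein–Uhlenbeck process. Its generator is $\mathcal Lg=\frac12(g''-xg')$, and its marginal law is the standard normal law $\varphi$. Define

$$\theta(c)=\inf\Big\{\tfrac12\textstyle\int g'^2\,d\varphi\ :\ \int g^2\,d\varphi=1,\ \ g=0\text{ on }(-\infty,c]\Big\}.$$

We use the following standard facts (see [5, 14]). The semigroup of $U$ killed at $c$ is symmetric in $L^2(\varphi)$. Its top eigenvalue at time $u$ is $e^{-\theta(c)u}$, with a positive eigenfunction. The function $\theta$ is continuous and increases strictly from $0$ to $\infty$. Hermite polynomials are eigenfunctions of $\mathcal L$, and their largest zeros give

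$$\theta(0)=\tfrac12,\qquad\theta(1)=1,\qquad\theta(\sqrt3)=\tfrac32,\qquad\theta\Big(\sqrt{3+\sqrt6}\Big)=2 .$$

For $c=1$, the normalized eigenfunction $\psi$ is proportional to $x^2-1$ on $(1,\infty)$.

Let $\Pi_u(f)$ be the probability that $U>f$ throughout $[0,u]$. When $u=rh$, we call the intervals $[(l-1)h,lh]$, $l\in[r]$, *windows*.

**Lemma 1.**

(a) *For every $c$ there is $C_c>0$ such that $\Pi_u(c)\ge C_ce^{-\theta(c)u}$ for all $u$.*

(b) *If $f\le1$ is a step function and $0\le\varepsilon\le1$, then $\Pi_u(f+\varepsilon)\ge\Pi_u(f)\,\Pi_u(2)^\varepsilon$.*

(c) *Fix $h,\zeta>0$. For a set $S$ of windows, let $f_S$ equal $1-\zeta$ in their interiors and $1$ elsewhere. There are $C,\chi>0$, independent of $r$ and $S$, such that $\Pi_u(f_S)\ge Ce^{-u+\chi|S|}$.*

(d) *For every $c$ and $\zeta>0$ there are $h,\alpha>0$ such that the following holds for all $r$. The probability that $\max U\ge c$ in each of at least $(1-\alpha)r$ windows is at most $2e^{-(\theta(c)-\zeta)u}$.*

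**Proof.** (a) We have $\Pi_u(c)=\langle1,P_u1\rangle$, where $P_u$ is the killed semigroup. Keep only the top term of the spectral expansion.

(b) Gaussian measures on path space are log-concave [4]. Since $f+\varepsilon=(1-\varepsilon)f+\varepsilon(f+1)$, we get $\Pi_u(f+\varepsilon)\ge\Pi_u(f)^{1-\varepsilon}\Pi_u(f+1)^\varepsilon$, which implies the claim.

(c) Let $p$ and $p'$ be the time-$h$ transition densities, relative to $\varphi$, of $U$ killed at $1$ and at $1-\zeta$ respectively. On $(1,\infty)^2$ we have $p'>p>0$. The function
$$e^u\psi(x_0)\psi(x_r)\prod_{l=1}^rp(x_{l-1},x_l)$$
is the density, relative to $\varphi^{\otimes(r+1)}$, of a stationary Markov chain $(Y_l)$ with marginal $\psi^2\varphi$. Hence

$$\Pi_u(f_S)=e^{-u}\,\mathbb E\Big[\frac1{\psi(Y_0)\psi(Y_r)}\prod_{l\in S}\frac{p'}{p}(Y_{l-1},Y_l)\Big].$$

Jensen's inequality gives the claim, with $\chi=\mathbb E\log\min\{2,(p'/p)(Y_0,Y_1)\}$ and $C=\exp(-2\int\psi^2\log\psi\,d\varphi)$.

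(d) Choose $d>0$ with $\theta(c-2d)>\theta(c)-\zeta/2$. Let $V$ be the time that $U$ spends below $c-2d$ during $[0,u]$. By the Feynman–Kac formula, $\mathbb Ee^{-\lambda V}\le e^{-\theta_\lambda u}$, where

$$\theta_\lambda=\inf\Big\{\tfrac12\textstyle\int g'^2d\varphi+\lambda\int_{-\infty}^{c-2d}g^2d\varphi\ :\ \int g^2d\varphi=1\Big\}.$$

The embedding $H^1(\varphi)\subset L^2(\varphi)$ is compact, so $\theta_\lambda\to\theta(c-2d)$ as $\lambda\to\infty$. Fix $\lambda>\zeta$ with $\theta_\lambda\ge\theta(c)-\zeta/2$, and set $\alpha=\zeta/(4\lambda)$. Markov's inequality gives

$$Pr(V\le2\alpha u)\le e^{-(\theta(c)-\zeta)u}.$$

Let $D_l$ be the oscillation of $B$ on $[e^{(l-1)h},e^{lh}]$, divided by $e^{(l-1)h/2}$. These variables are i.i.d., and $q=Pr(D_l>d)\to0$ as $h\to0$. For small $h$, the probability that at least $\alpha r$ of them exceed $d$ is at most $(2q^\alpha)^r\le e^{-r}\le e^{-\theta(c)u}$.

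For $s,s'$ in window $l$ we have $U(s')\ge e^{(s-s')/2}U(s)-D_l$. Take $h$ so small that $|c|(e^{h/2}-1)\le d$. Then $U\ge c-2d$ throughout any window with $\max U\ge c$ and $D_l\le d$. So the event in (d) forces either $V\le2\alpha u$ or at least $\alpha r$ values $D_l>d$. □

## 3 Lower-Bound Rejects Algorithm

Algorithm 1 changes only the quantity by which arms are ranked. With $\gamma=0$ it is SR or $H_1$-SR, according to the schedule. With $\gamma<0$ it ranks arms by an upper bound.

> **input:** arms $[K]$, a budget $T$, a parameter $\gamma\in\mathbb R$.
>
> 1. $Q_K\leftarrow[K]$
> 2. **for** $j=K,\dots,2$ **do**
> 3. &emsp; bring every arm in $Q_j$ to $n_j$ pulls
> 4. &emsp; $Q_{j-1}\leftarrow Q_j\setminus\{\arg\min_{i\in Q_j}LB_{i,n_j}[\gamma]\}$, breaking ties by index
> 5. **return** the arm in $Q_1$

**Algorithm 1:** LBR$[\gamma]$: Lower-Bound Rejects.

The idea of the analysis is as follows. A fraction of about $N/n$ of the arms receives $n$ pulls. An empirical mean stays $c$ standard errors above its expectation from pull $N$ to pull $n$ with probability about $(N/n)^{\theta(c)}$. Since $\theta(1)=1$, the rejection threshold settles one standard error above the mean. This standard error is that of the typical survivor, so a quieter arm must stay several of its own standard errors high.

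### The surviving arms

We represent rewards by Skorokhod's embedding [9, Appendix I]. It provides independent Brownian motions $B_i$ and stopping times $\tau_{i,n}$ such that

$$n(\hat\mu_{i,n}-\mu_i)=\sigma_iB_i(\tau_{i,n}).$$

The increments of $\tau_{i,n}$ are i.i.d. with mean 1, and their $p$-th moments are bounded in terms of $p$ and $M_{2p}$. Let $(\mathcal F_t)$ be the joint filtration, with any auxiliary randomness included at time 0. Put

$$t_j=n_j+n_j^{2/3},\qquad u_j=\log\frac{t_j}{t_K},\qquad U_i(u)=\frac{B_i(t_Ke^u)}{\sqrt{t_Ke^u}},$$

$$Z_{i,j}=U_i(u_j),\qquad L_{i,j}=\sqrt{n_j}\,LB_{i,n_j}[\gamma].$$

The $U_i$ are independent copies of $U$. These quantities are defined whether or not arm $i$ survives.

**Lemma 2.** *Outside a negligible event, for all $i$ and $j$ we have $\tau_{i,n_j}\le t_j$, $|Z_{i,j}|\le\log K$, and*

$$\big|L_{i,j}-\sqrt{n_j}\,\mu_i-\sigma_i(Z_{i,j}-\gamma)\big|\le\sigma_i\log^{-2}K. \tag{3}$$

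**Proof.** Write $n=n_j$. By the Rosenthal and Markov inequalities, the events $|\tau_{i,n}-n|>n^{2/3}$ and $|\hat\sigma_{i,n}^2/\sigma_i^2-1|>n^{-1/4}$ have probability $O(n^{-A})$ for every $A$. By the reflection principle, so does the event that $B_i$ oscillates by more than $n^{2/5}$ on $[n-n^{2/3},t_j]$. The event $|Z_{i,j}|>\log K$ is negligible.

Since $n\ge K^{a/2}$, the union of these events over all $(i,j)$ is negligible. Outside it, the left side of (3) is $\sigma_i\,O(n^{-1/10}+n^{-1/3}\log K)$. □

The next lemma limits how far any rejection rule can push up the noise of its survivors. For $x\ge1$, let $G(x)=xe^{(1-x^2)/2}$. Note that $G(1)=1$ and $G(x)\le e^{-(x-1)^2/2}$.

**Lemma 3.** *Let $Q_K\supseteq\dots\supseteq Q_2$ be sets of arms with $|Q_j|\le j$, where $Q_K$ is fixed and $Q_{j-1}$ is determined by the first $n_j$ rewards of the arms.*

(a) *Let $x\ge1$ be deterministic, possibly depending on $K$. Outside a negligible event, for every $j\ge\log^8K$, at most $(G(x)+\log^{-3}K)j$ arms of $Q_j$ have $Z_{i,j}>x$. The same bound holds for $Z_{i,j}<-x$.*

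(b) *Fix $x>1$. With probability bounded away from zero, for every $j\ge2$, at most $j-2$ arms of $Q_j$ have $Z_{i,j}>x$.*

**Proof.** If $\tau_{i,n_j}>t_j$ for some $i$, replace $Q_{j-1}$ and all later sets by the empty set. This affects only a negligible event, and it makes $Q_{j-1}$ measurable with respect to $\mathcal F_{t_j}$.

Let $\frac14\log^{-3}K\le\eta\le\frac15$. At time $t_K$, start $\lceil(1+2\eta)K\rceil$ independent Brownian particles. Each starts above $y\sqrt{t_K}$ with probability $G(y)$, for $y\ge1$, and is killed on hitting the curve $\sqrt t$. The initial law, rescaled by $\sqrt{t_K}$, is proportional to $\psi\varphi$. By symmetry of the killed semigroup, a particle is therefore alive and above $y\sqrt t$ at time $t$ with probability $G(y)t_K/t$.

Let $R_j(y)$ count such particles at time $t_j$. Suppose that $\eta J$ exceeds a large absolute constant and that $K$ is large. By (2), $\mathbb ER_j(1)$ lies between $(1+\eta)j$ and $(1+3\eta)j$ for all $j\ge J$. Chernoff bounds give

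$$R_j(1)\ge j\quad\text{and}\quad R_j(x)\le(G(x)+4\eta)j\qquad\text{for all }j\ge J, \tag{4}$$

except with probability $2\sum_{j\ge J}e^{-\eta^2j/4}$.

We now match each surviving arm $i$ with a distinct living particle lying at or above $B_i$. This is possible at time $t_K$ by quantile coupling, because $G$ dominates the normal tail. A matched particle copies the increments of its arm, and the other particles move independently. A rejected arm releases its particle.

Suppose that the partner of $i\in Q_j$ is killed at time $t\in(t_{j+1},t_j]$. Then $B_i(t)\le\sqrt t$, so $B_i(t)$ lies below every living particle. We match $i$ with a free living particle, and one exists if $R_j(1)\ge j$. If none exists, we abandon the matching.

At all times the particles follow distinct Brownian motions, chosen predictably. By Lévy's characterization they are independent Brownian motions, as required. On the event (4), for all $j\ge J$ and $y\ge1$, at most $R_j(y)$ arms of $Q_j$ have $Z_{i,j}>y$.

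For (a), take $\eta=\frac14\log^{-3}K$ and $J=\log^8K$. The second claim follows by applying the argument to $-B_i$.

For (b), fix $\eta$ with $G(x)+4\eta<1$. Fix an integer $J$ so large that (4) fails with probability at most $1/4$, and that $(G(x)+4\eta)j\le j-2$ for $j\ge J$. Fix $y$ with $2JG(y)\le1/4$, so that $Pr(R_J(y)>0)\le1/4$. With probability at least $1/2$, the claim holds for all $j\ge J$ and every arm of $Q_J$ has $Z_{i,J}\le y$. This event belongs to $\mathcal F_{t_J}$.

For both schedules and large $K$, we have $t_{J-1}/t_J\ge1+1/(2J)$ and $t_2/t_J\le3J$. Hence, with conditional probability bounded below in terms of $J$ and $y$, all $B_i$ with $i\in Q_J$ are negative on $[t_{J-1},t_2]$. This gives the claim for $j<J$. □

**Lemma 4.** *Let $n^*=9H_\sigma\log^2K$. Outside a negligible event, LBR succeeds whenever some optimal arm survives all steps with $n_j<n^*$. All such steps have $j>NK/n^*$.*

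**Proof.** Let $n_j\ge n^*$, with $i$ optimal and $k$ suboptimal. Since $\sigma_i+\sigma_k\le\Delta_k\sqrt{2H_\sigma}$, Lemma 2 gives
$$L_{i,j}-L_{k,j}\ge\sqrt{n_j}\,\Delta_k-2(\sigma_i+\sigma_k)\log K>0.$$
From then on, no optimal arm is rejected while a suboptimal one remains. The last claim follows from (2). □

### The exact bias

In a *two-level instance*, $m\le K/2$ arms have mean $\Delta>0$ and standard deviation $\rho$. The others have mean 0 and standard deviation 1. Thus $H_\sigma=(1+\rho^2)/\Delta^2$. We fix $\rho,\beta>0$ and $\kappa\ge0$, and let

$$m=K^{\kappa+o(1)},\qquad T=K^{1-\beta+o(1)}H_\sigma. \tag{5}$$

So $\beta$ measures how far the budget falls short of $KH_\sigma$.

**Theorem 1.** *Fix $\gamma\in\mathbb R$ and run LBR$[\gamma]$ on two-level instances satisfying (1) and (5). Let*

$$c=\gamma+\frac{1-\gamma}{\rho}.$$

(a) *If $m=1$, then*
$$Pr(succ)=K^{-\min\{\beta,1\}\,\theta(c)+o(1)}.$$
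*If instead $\Delta=0$, the one distinguished arm is returned with probability $K^{-\theta(c)+o(1)}$.*

(b) *Suppose that $\beta<1$, and that $c\ge1$ or $\kappa+\beta<1$. Then*
$$Pr(succ)=K^{-\max\{\beta\theta(c)-\kappa,\,0\}+o(1)},$$
*and $Pr(succ)\to1$ if $\kappa>\beta\theta(c)$.*

**Proof.** We treat $\Delta=0$ as the case $\beta=\infty$, still calling the distinguished arm optimal. We discard negligible events without further comment. By (3), uniformly in $i$ and $j$,

$$L_{i,j}+\gamma=\begin{cases}Z_{i,j}+o(1)&i\text{ suboptimal},\\ \sqrt{n_j}\,\Delta+1+\rho(Z_{i,j}-c)+o(1)&i\text{ optimal}.\end{cases} \tag{6}$$

Define the rejection threshold $b_j=\gamma+\min_{i\in Q_j}L_{i,j}$, and fix $\delta>0$. Consider a step with $j\ge\log^8K$, and suppose that $c\ge1$ or $j\ge m\log K$. We claim that

$$b_j\le\sqrt{n_j}\,\Delta+1+\delta. \tag{7}$$

By Lemma 3(a), a fixed positive fraction of $Q_j$ has $Z_{i,j}\le1+\delta/(2+2\rho)$. If one of these arms is suboptimal, as must happen when $j\ge m\log K$, then (7) follows from the first line of (6). Otherwise $c\ge1$, and it follows from the second line.

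*Lower bound for $\beta<1$.* Here (a) is a special case of (b). Steps with $n_j<n^*$ have $j\ge K^{1-\beta-o(1)}$, so they satisfy (7). They also have
$$u_j\le u^*:=\log(2n^*/N)=(\beta+o(1))\log K.$$
By (6) and (7), an optimal arm with $U_i>c+2\delta/\rho$ on $[0,u^*]$ survives all of them, and Lemma 4 then gives success.

These $m$ events are independent. By Lemma 1(a), each has probability $p\ge K^{-\beta\theta(c+2\delta/\rho)-o(1)}$. At least one occurs with probability at least $1-e^{-mp}$. Taking $\delta$ arbitrarily small proves the lower bound and the convergence to 1.

*Lower bound for $m=1$ and $\beta\ge1$.* Let arm 1 be the optimal arm. Run the same rejections on the other arms alone, obtaining sets $Q'_j$ of size $j-1$ that do not depend on arm 1. As long as arm 1 survives, $Q_j=Q'_j\cup\{1\}$.

By Lemma 3(b), with probability bounded away from zero, every $Q'_j$ contains an arm with $Z_{i,j}\le1+\delta$. If also $U_1>c+2\delta/\rho$ on $[0,u_2]$, then arm 1 wins by (6). These two events are independent, and $u_2=\log K+O(1)$. Apply Lemma 1(a) and let $\delta\to0$.

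*Upper bound.* Fix $0<\beta'<\min\{\beta,1\}$ and $\zeta>0$. Take $h$ and $\alpha$ from Lemma 1(d) at level $c-2\zeta/\rho$, and then $\chi$ from Lemma 1(c). Finally, choose $\delta<1/3$ so small that
$$\chi':=\chi\alpha/h-3\delta\,\theta(2)>0.$$
Let $r=\lfloor\beta'\log K/h\rfloor$ and $u=rh$. Steps with $u_j\le u$ have $j\ge K^{1-\beta'}/2$ and $n_j\Delta^2=o(1)$. So $b_j\le1+2\delta$ at all of them, by (7).

Call a window *slack* if $b_j\le1-\zeta$ at every step with $u_j$ in that window. We show that fewer than $\alpha r$ windows are slack, because otherwise too many arms would survive.

Let $S$ be a deterministic set of at least $\alpha r$ windows. By Lemma 1(a)–(c),
$$\Pi_u(f_S+3\delta)\ge C'e^{-u+\chi'u}$$
for a constant $C'>0$. There are at least $K/2$ suboptimal arms. By a Chernoff bound, at least $\frac14C'Ke^{-u+\chi'u}$ of them satisfy $U_i>f_S+3\delta$ on $[0,u]$, except with probability $\exp(-K^{1-\beta'}/8)$. There are at most $2^r\le K^{1/h}$ sets $S$, so we may assume this for all of them simultaneously.

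Suppose that all windows of some such $S$ are slack. Then $b_j\le f_S(u_j)+2\delta$ whenever $u_j\le u$. By (6), none of the arms just counted is rejected at these steps. But by (2), at most $(1+o(1))Ke^{-u}$ arms remain after them. This is a contradiction for large $K$.

Now suppose that an optimal arm $i$ is returned. Every window that is not slack contains a step with $L_{i,j}+\gamma\ge b_j>1-\zeta$. At that step, (6) gives $Z_{i,j}>c-2\zeta/\rho$. By Lemma 1(d) and a union bound over the optimal arms, this has probability at most
$$2m\exp\big(-(\theta(c-2\zeta/\rho)-\zeta)\,u\big).$$
Let $\zeta\to0$ and $\beta'\to\min\{\beta,1\}$. □

As an example, take $m=K/2$, $H_\sigma=K$, $T=K^{1.2}$ and $\rho^2=1/3$. For SR we have $\beta=0.8$ and $\theta(c)=3/2$. Its success probability is $K^{-0.2+o(1)}$, while a blind guess succeeds with probability $1/2$. Now add noise to the optimal arms until $\rho=1$. This increases $H_\sigma$, and yet the success probability tends to 1.

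### Arbitrary means and variances

When $\gamma=1$, Theorem 1 has $c=1$ for every $\rho$. A small margin above 1 gives a guarantee on general instances, with no bound on the ratios between variances.

**Theorem 2.** *Let $\gamma=1+1/\log K$. Assume (1) and $T\ge K^aH_\sigma$. There is an absolute constant $c_0>0$ such that, for every $A$, LBR$[\gamma]$ satisfies*

$$Pr(err)\le\exp\Big(-\frac{c_0\,m\,T}{KH_\sigma\log K}\Big)+O(K^{-A}).$$

*The implied constant depends only on $A$, $a$ and the $M_p$.*

**Proof.** Write $H=H_\sigma$ and $\nu=1/(2\sqrt H)$. Call a step *early* if $n_j<64H$, and *middle* if $64H\le n_j<n^*$. All these steps have $j>NK/n^*\ge\log^8K$. By Lemma 4, it suffices that some optimal arm survive them.

*Early steps.* Apply Lemma 3(a) with $x=1+1/(2\log K)$. Since $G(x)+\log^{-3}K<1$, some $k\in Q_j$ has $Z_{k,j}\le x$. By (3), $L_{k,j}<\sqrt{n_j}\mu^*$, whatever the value of $\sigma_k$. An optimal arm with $Z_{i,j}>1+2/\log K$ has $L_{i,j}>\sqrt{n_j}\mu^*$, so it is not rejected.

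*Middle steps.* Say that arm $i$ is *safe from time $t$* if $B_i(s)>-\nu s$ for all $s\ge t$. Since $G(3)<1/5$, Lemma 3(a) shows that at most $j/4$ arms of $Q_j$ have $Z_{i,j}>3$, and at most $j/4$ have $Z_{i,j}<-3$.

Suppose first that at least half of $Q_j$ is suboptimal. Then some suboptimal $k\in Q_j$ has $Z_{k,j}\le3$. Let $i$ be optimal and safe from time $t_j$. Using (3), $\sigma_i,\sigma_k\le\Delta_k\sqrt H$ and $n_j\ge64H$, we get

$$L_{i,j}-L_{k,j}\ge\Delta_k\Big(\sqrt{n_j}-\tfrac12\sqrt{t_j}-(3+o(1))\sqrt H\Big)>0. \tag{8}$$

So $i$ is not rejected at this step.

Suppose instead that optimal arms form a strict majority of $Q_j$. At least $j/4$ of them have $Z_{i,j}\ge-3$. As $\nu\sqrt{t_j}\ge4$, these arms satisfy $B_i(t_j)+\nu t_j\ge\sqrt{t_j}$. Condition on $\mathcal F_{t_j}$, with $Q_j$ made measurable as in Lemma 3. Independently, each of these arms fails to be safe from time $t_j$ with probability at most $e^{-2\nu\sqrt{t_j}}\le e^{-8}$. Outside a negligible event, at least two are safe, at every such step.

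If any middle step has an optimal majority, consider the last one. One of its two safe arms survives that step, and by (8) it survives all later middle steps. If there is no such step, then (8) applies at every middle step. In both cases the algorithm succeeds, provided that the following event $E_i$ holds for some optimal arm $i$:

> arm $i$ is safe from time $t_K$, and $Z_{i,j}>1+2/\log K$ at all early steps.

*Probability of $E_i$.* These events are independent. If $N\ge64H$, there are no early steps. Time inversion and the reflection principle give
$$1-Pr(E_i)=2\,Pr\big(\mathcal N(0,1)\ge\nu\sqrt{t_K}\big)\le e^{-N/(8H)}.$$

If $N<64H$, define $u$ by $t_Ke^u=128H$. Then $0\le u\le\log K$, and early steps have $u_j\le u$. By Lemma 1(a) and (b), for an absolute constant $C>0$,
$$\Pi_u(1+2/\log K)\ge C_1e^{-u}\big(C_2e^{-\theta(2)u}\big)^{2/\log K}\ge CN/H .$$
On this event $B_i$ is positive on $[t_K,128H]$. It is then safe from time $128H$ with conditional probability at least $1-e^{-64}$. Hence $Pr(E_i)\ge CN/(2H)$.

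In both cases $1-Pr(E_i)\le e^{-C'N/H}$ for an absolute constant $C'>0$. Multiplying over the $m$ optimal arms and using (2) concludes the proof. □

The bound stated for VBR in [8] has the form $K^2\exp(-\Omega(T/(KH_\sigma\log K)))$. Theorem 2 removes the factor $K^2$, gains a factor $m$ in the exponent, and needs only moment conditions. Its costs are the additive term and the two conditions on $T$.

For rewards in $[0,1]$, de Heide et al. [6] obtain the comparable bound $2\log T\cdot\exp(-\Omega(mT\Delta^2/(K\log T)))$, where $\Delta$ is the smallest gap, without these costs. Their method injects new arms in every phase. Theorem 2 reaches this order by changing only the ranking, which also preserves the large-budget behaviour of SR (Proposition 3). We know of no earlier method proved to have both properties.

## 4 Comparisons

### Arbitrary algorithms

A standard change of measure, of the kind used in [6, 16], shows that Theorem 2 is nearly tight.

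**Proposition 1.** *Take a Gaussian two-level instance with $\rho=1$, whose optimal arms are placed uniformly at random. Every algorithm has $Pr(succ)\le\frac{2m}K(1+T/H_\sigma)$.*

**Proof.** Compare the joint law of the placement and the run with the same law when $\Delta=0$. Under the latter, the run is independent of the placement. So the chosen arms contain the output with probability $m/K$, and they receive at most $mT/K$ pulls in expectation. The Kullback–Leibler divergence is thus at most $mT\Delta^2/(2K)=mT/(KH_\sigma)$. It dominates the squared Hellinger distance, which is at least $(\sqrt{Pr(succ)}-\sqrt{m/K})^2$. □

For $m\le K/8$, success with probability $1/2$ therefore requires $T\ge KH_\sigma/(8m)$. Within its range of budgets, Theorem 2 matches this up to a factor $O(\log K)$.

### Variance-based rejects

**Proposition 2.** *Fix $\gamma>0$. On Gaussian two-level instances satisfying (1) and (5), VBR has $Pr(succ)\le mK^{-1/\rho^2+o(1)}$.*

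**Proof.** A returned arm $i$ satisfies $UB_{i,n}[\gamma]\ge\max_kLB_{k,n}[\gamma]$, either for $n=n_K$ or for $n=\lfloor T/K\rfloor$. For both values, $n\Delta^2\to0$. Fix $\varepsilon\in(0,1)$. Outside a negligible event, all empirical standard deviations are bounded, and some suboptimal arm has $\sqrt n\hat\mu_{k,n}\ge\sqrt{2(1-\varepsilon)\log K}$.

If $i$ is optimal, the standard normal variable $\sqrt n(\hat\mu_{i,n}-\Delta)/\rho$ must then exceed $\sqrt{2(1-\varepsilon)\log K}/\rho-O(1)$. This has probability $K^{-(1-\varepsilon)/\rho^2+o(1)}$. Sum over $i$ and $n$, and let $\varepsilon\to0$. □

In particular, for every $\rho<1$ and $\beta>0$, VBR fails with probability tending to 1, even when half of the arms are optimal.

### Large budgets

**Proposition 3.** *Fix a Gaussian instance with a unique best arm, and either schedule. The limit $\lim_{T\to\infty}-T^{-1}\log Pr(err)$ for LBR$[\gamma]$ exists and does not depend on $\gamma$.*

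**Proof.** The ratios $n_j/T$ have distinct positive limits. So the Gaussian array $Y=(\hat\mu_{i,n_j})_{i,j}$ satisfies a large deviation principle with a positive definite quadratic rate function.

Consider an order of rejections that ends with a wrong arm, and let $\varepsilon\in\mathbb R$. Require that, at each step, the entry of the rejected arm be at most $\varepsilon$ plus the entry of every other survivor. This defines a polyhedron with nonempty interior, and changing $\varepsilon$ translates it. Let $F_\varepsilon$ be the union of these polyhedra over all such orders. Then $-T^{-1}\log Pr(Y\in F_\varepsilon)$ converges to a continuous function of $\varepsilon$.

Fix $\varepsilon>0$. By the chi-square tail bound, all corrections $|\gamma|\hat\sigma_{i,n_j}/\sqrt{n_j}$ are below $\varepsilon/3$, except with probability $e^{-\Omega(T^2)}$. When they are, $Y\in F_{-\varepsilon}$ implies $err$, and $err$ implies $Y\in F_\varepsilon$. Let $\varepsilon\to0$. □

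For Gaussian arms with a common variance, $H_1$-SR attains a fraction $1-O(1/\log K)$ of the best worst-case exponent normalized by $\sum_{\Delta_i>0}\Delta_i^{-2}$ [11]. By Proposition 3, LBR with that schedule does too.

### The role of $\gamma$

In Theorem 1 we have $c-1=(1-\gamma)(1/\rho-1)$. Hence every $\gamma<1$ penalizes quiet arms, by a power of $K$ that is unbounded as $\rho\to0$. Every $\gamma>1$ penalizes noisy arms. In particular, Theorem 2 is false for every fixed $\gamma\ne1$. Table 1 lists some values.

| $1/\rho^2$ | SR and $H_1$-SR | VBR | LBR[1] |
|---|---|---|---|
| $\to0$ | $\to1/2$ | – | $1$ |
| $1$ | $1$ | $\ge1$ | $1$ |
| $3$ | $3/2$ | $\ge3$ | $1$ |
| $3+\sqrt6$ | $2$ | $\ge3+\sqrt6$ | $1$ |

**Table 1:** The exponent $e$ in $Pr(succ)=K^{-e+o(1)}$, for Gaussian arms with $m=1$ and $\beta\ge1$. A blind guess has $e=1$.

The bias is tied to the reuse of samples. Consider sequential halving [10] with fresh samples in each phase, on Gaussian arms with equal means and with $K$ a power of two. It returns each arm with probability exactly $1/K$, because reflecting the samples of a phase exchanges the two halves. LBR[1] obtains the same neutrality, up to a factor $K^{o(1)}$, while keeping all its samples.

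## 5 Conclusions

We determined how variance affects survival under successive rejection when the budget is short. The rejection threshold settles one standard error above the mean, and the probability that a given arm stays above it is governed by a square-root boundary exponent. Subtracting one empirical standard error removes the resulting bias, at no cost in the Gaussian error exponent.

Our results on the bias are asymptotic in $K$, and we have not measured its size for moderate $K$. They also assume that every arm receives at least a small power of $K$ pulls. It remains open to identify the $K^{o(1)}$ factors in Theorem 1, and to decide whether the margin $1/\log K$ in Theorem 2 can be removed.
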